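# Parameter uncertainties in background-subtracted fits without factorisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Background subtraction with *sWeights* assumes that the discriminating variable and the control variable are independent within signal and within background. This paper determines what can be measured without that assumption. The shape parameters of the mass model may be arbitrary unknown functions of the control variable, with values in known compact ranges. The signal follows a regular parametric model in the control variable.

For a Gaussian peak on an exponential background in a finite window, all minimax exponents are found. At fixed resolution, the best worst-case precision from $N$ events is $N^{-1/4+o(1)}$ if either the slope or the peak position varies, and $N^{-1/6+o(1)}$ if both vary. If the resolution varies, it is, with one exception, worse than every power of $N$.

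Nevertheless, for smooth and linearly independent shape families, confidence regions are constructed that cover at every sample size and for every such dependence, and that shrink as $N^{-1/2}$ if the data do factorise. They also shrink at this rate for a Hölder dependence of any unknown order, provided the control region is bounded and the purity stays away from zero and one. For factorising data with interior parameters and positive background density, the optimal constant for one-sided limits is determined and attained. In the Gaussian example, valid regions of size $N^{-1/2}$ on factorising data exist if and only if peak position and resolution are not both allowed to vary.

## 1 Introduction

The *sPlot* method [1] uses a discriminating variable $y$, typically a mass, to remove background from the distribution of a control variable $x$. Langenbruch [2] derived the asymptotically correct covariance of parameters fitted to *sWeighted* data. He also showed that a nuisance parameter of the mass model, such as the slope of an exponential background, can change this covariance substantially.

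In Ref. [2] the nuisance parameters are constants, as factorisation requires. In practice the slope or the mass resolution can depend on the decay time or the decay angles. The fit is then generally biased, the bias does not decrease with $N$, and no correction of the covariance restores coverage. Modelling the dependence gives up the main attraction of the method, which is that the background need not be described as a function of $x$.

This paper leaves the dependence unrestricted and answers two questions.

The first is whether factorisation has to be *assumed* in order to quote an uncertainty of order $1/\sqrt N$. Under a linear independence condition on the shapes, it does not. The orthogonality conditions that define *sWeights* can be replaced by inequalities, so that the data bound the bias themselves (Theorem 1). For factorising data, the smallest uncertainty that can be quoted without the assumption is the value of a quadratic programme (Theorem 2).

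The second is what precision can be guaranteed in advance. For the mass model of Ref. [2], the answer depends strongly on which shape parameters vary (Theorem 3). If both peak position and resolution may vary, no valid method reaches a power law even on data that factorise exactly (Theorem 4).

Section 2 defines the model, reviews existing approaches and reduces the worst-case precision to an approximation problem. The confidence regions are constructed in Sec. 3. Section 4 treats the Gaussian peak on an exponential background, and Sec. 5 concludes. The longer calculations are given in Apps. A and B.

## 2 Event weights without factorisation

### 2.1 The model

The $N$ events $(x_i,y_i)$ are independent, with $x$ in a Borel set $X\subset\mathbb R^D$ and $y\in[-1,1]$. Their density is

$$p(x,y)=z\,f_\lambda(x)\,s_{\theta(x)}(y)+(1-z)\,b(x)\,g_{\alpha(x)}(y).\tag{1}$$

The parameters of interest are $\lambda\in\Lambda$. The signal fraction $z\in[z_*,1]$ is unknown, where $0<z_*<1$ is fixed. The probability density $b$ and the measurable *shape function* $\xi(x)=(\theta(x),\alpha(x))\in\Theta\times A$ are arbitrary. The set of all such distributions is denoted by $\mathcal P$. A distribution *factorises* if $\xi$ is constant.

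Two conditions are assumed throughout.

**(F)** The set $\Lambda$ is compact and convex with non-empty interior. The densities $f_\lambda$ are positive, and $\ln f_\lambda(x)$ has continuous, uniformly bounded first and second derivatives in $\lambda$. There are functions $u_0=1,u_1,\dots,u_r$ of $x$, bounded by one, whose moments $F_j(\lambda)=\int u_jf_\lambda\,dx$ satisfy $\max_j|F_j(\lambda)-F_j(\lambda')|\ge c|\lambda-\lambda'|$.

**(S)** The sets $\Theta$ and $A$ are compact boxes. Known parameters are omitted, so a box may have dimension zero. The shapes $s_\theta$ and $g_\alpha$ are positive probability densities on $[-1,1]$. They are infinitely differentiable, as maps into $C[-1,1]$, on neighbourhoods of the boxes.

Here and below, $c$ and $C$ denote positive constants that may change from line to line. Condition (F) holds for a lifetime fit on a finite decay time range. It implies

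$$|z-z'|+|\lambda-\lambda'|\le C\max_j|zF_j(\lambda)-z'F_j(\lambda')|.\tag{2}$$

A confidence region or limit is *valid* if it covers with probability at least $1-\gamma$ for every $P\in\mathcal P$, where $0<\gamma<1/2$.

The *response* $Rw$ of a weight function $w(y)$ is the function on the disjoint union $\Theta\sqcup A$ given by

$$Rw(\theta)=\int ws_\theta\,dy,\qquad Rw(\alpha)=\int wg_\alpha\,dy.$$

The ideal response $\chi$ equals one on $\Theta$ and zero on $A$.

### 2.2 Existing approaches

(a) Classic *sWeights* [1, 2] have the ideal response at one value of $\xi$.

(b) Custom orthogonal weight functions [3] allow a finite sum of factorising terms. An exponential with a varying slope needs infinitely many terms, so the expansion has to be truncated. Schafer, Wasserman and Kuusela [4] point out that unrestricted expansions are not identifiable, and propose a copula model instead.

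(c) The $Q$-factor method [5] fits the shapes among nearest neighbours. It assumes that they vary slowly.

(d) Higher-order orthogonal estimating equations [6, 7] tolerate slowly converging estimates of a nuisance function. Their coverage rests on an assumed rate of convergence.

(e) Ji, Lei and Spector [8] obtain bounds on partially identified causal effects that stay valid for inaccurate nuisance estimates, by using feasible solutions of a dual problem.

Section 3 combines the ideas in (d) and (e) with the use of non-negative functions to certify point masses, familiar from sparse deconvolution [9]. Adaptation of valid intervals under convex constraints is studied in Gaussian models in Ref. [10]. None of these works gives the attainable precision or a valid procedure for Eq. 1.

### 2.3 Worst-case precision

Let $\bar{\mathcal P}$ be the larger model in which, given $x$, the shape parameters are drawn from arbitrary distributions that may depend on $x$. It describes shapes that depend on unrecorded quantities. The following random partition argument is standard, see for example Ref. [11].

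**Lemma 1.** *For $\bar P\in\bar{\mathcal P}$, the law of $N$ events is a limit, in total variation, of averages of laws $P^N$ with $P\in\mathcal P$ and the same $z$, $\lambda$ and $b$. Hence coverage guarantees and bounds on bounded risks extend from $\mathcal P$ to $\bar{\mathcal P}$.*

*Proof.* Represent the shape parameters under $\bar P$ as a measurable function $\xi(x,U)$ of $x$ and a uniform variable $U$. Divide $\mathbb R^D$ into cubes, and use one independent copy of $U$ in each cube. This defines a random member of $\mathcal P$, whose marginal in $x$ is that of $\bar P$. Its averaged law agrees with $\bar P^N$ on the event that the $x_i$ lie in different cubes. The probability of this event tends to one as the cubes shrink. ∎

For signed measures $\mu$ on $\Theta$ and $\nu$ on $A$, write $s_\mu=\int s_\theta\,d\mu$ and $g_\nu=\int g_\alpha\,d\nu$. If $s_\mu+g_\nu$ is small, signal can be exchanged for background almost invisibly.

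**Lemma 2.** *Let $P_0\in\bar{\mathcal P}$ have interior $\lambda_0$, $z<1$, $b\ge c_0f_{\lambda_0}$, and shape distributions $\pi_s,\pi_b$ that do not depend on $x$. Suppose that $\pi_s\ge c_0|\mu|$, $\pi_b\ge c_0|\nu|$ and $\mu(\Theta)>0$. Then some $P_1\in\bar{\mathcal P}$ has*

$$|\lambda_1-\lambda_0|=c\,\mu(\Theta),\qquad \int\frac{(p_1-p_0)^2}{p_0}\le C\,\|s_\mu+g_\nu\|_2^2,$$

*with constants that do not depend on $\mu,\nu,\pi_s,\pi_b$.*

*Proof.* Choose $\lambda_1$ at this distance and set $t(x)=(f_{\lambda_1}/f_{\lambda_0}-1)/\mu(\Theta)$. By (F), $\sup|t|$ is arbitrarily small if $c$ is small. At the point $x$, give signal and background the measures

$$zf_{\lambda_0}(\pi_s+t\mu)\qquad\text{and}\qquad(1-z)b\,\pi_b+zf_{\lambda_0}t\,\nu.$$

Both are non-negative. The first has mass $zf_{\lambda_1}(x)$. The mass of the second integrates to $1-z$, because $\int f_{\lambda_0}t\,dx=0$. Finally, $p_1-p_0=zf_{\lambda_0}t\,(s_\mu+g_\nu)$, and $p_0/f_{\lambda_0}$ is bounded below. ∎

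Define the minimax error and the modulus

$$\varepsilon_N=\inf_{\hat\lambda}\sup_{P\in\mathcal P}E|\hat\lambda-\lambda|,\qquad
\omega(\eta)=\sup\{\mu(\Theta):\|\mu\|+\|\nu\|\le1,\ \|s_\mu+g_\nu\|_2\le\eta\},\tag{3}$$

where $\|\mu\|$ is the total variation norm. The next statement is an instance of the modulus principle of Donoho and Liu [12]; see also Ref. [13].

**Proposition 1.** *The minimax error satisfies $c\,\omega(N^{-1/2})\le\varepsilon_N\le C\,\omega(N^{-1/2})$.*

*Proof.* Apply the minimax theorem to

$$\mu(\Theta)-\int w\,(s_\mu+g_\nu)\,dy+\eta\|w\|_2,$$

which is convex in $w\in L^2$ and affine on the weak-* compact unit ball of pairs $(\mu,\nu)$. This gives

$$\omega(\eta)=\inf_w\bigl(\|Rw-\chi\|_\infty+\eta\|w\|_2\bigr).$$

Take a nearly optimal $w$ for $\eta=N^{-1/2}$. The weighted moment $N^{-1}\sum_iw(y_i)u_j(x_i)$ estimates $zF_j(\lambda)$ with bias and standard deviation at most $C\omega(\eta)$. A minimum distance fit and Eq. 2 give the upper bound.

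For the lower bound, take a nearly optimal pair in Eq. 3, probability measures $\pi_s\ge|\mu|$ and $\pi_b\ge|\nu|$, and $b=f_{\lambda_0}$. The two distributions in Lemma 2 have $\chi^2$ divergence at most $C/N$. Le Cam's two-point bound and Lemma 1 complete the proof. ∎

This already excludes a uniform $1/\sqrt N$ law for an exponential background with varying slope, whatever the fixed peak shape $s$. The exponentials span a dense subspace of $L^2[-1,1]$, so for each $\delta>0$ there is a $\nu$ with $\|s+g_\nu\|_2\le\delta$. Rescaling gives $\omega(\eta)\ge\eta/\delta$ for small $\eta$, and hence $\sqrt N\varepsilon_N\to\infty$.

## 3 Confidence regions from one-sided weights

In this section the shape families are also assumed to be linearly independent, in the following sense.

**(I)** If generalised functions $T_s$ and $T_b$, supported in $\Theta$ and $A$, satisfy $\langle T_s,s_\theta(y)\rangle+\langle T_b,g_\alpha(y)\rangle=0$ for all $y\in[-1,1]$, then $T_s=0$ and $T_b=0$.

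For an exponential background, the second term is the Laplace transform of a compactly supported generalised function. Condition (I) therefore holds for every fixed peak shape that is not the restriction of an entire function of exponential type. Examples are the Gaussian, Breit–Wigner and Crystal Ball shapes. Varying Gaussian peaks are treated in Sec. 4.2.

### 3.1 Weights that measure the bias

Fix an integer $k\ge1$. For $\xi=(\theta,\alpha)$, let $\Delta_\xi$ equal $|\cdot-\theta|^{2k}$ on $\Theta$ and $|\cdot-\alpha|^{2k}$ on $A$. Let $\Pi$ be the space of functions that are polynomials of degree at most $2k$ on each of the two boxes, with the $C^{2k}$ norm.

**Lemma 3.** *Under (I), there are linear maps $W_\xi$ from $\Pi$ into a fixed finite-dimensional space of polynomials in $y$, smooth in $\xi$, such that $|RW_\xi q-q|\le C\|q\|\Delta_\xi$. They can be chosen so that $w_\xi=W_\xi\chi$ and $v_\xi=W_\xi(2\Delta_\xi)$ satisfy*

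$$|Rw_\xi-\chi|\le\Delta_\xi\le Rv_\xi\le3\Delta_\xi\qquad\text{on all of }\Theta\sqcup A.\tag{4}$$

*Proof.* A continuous linear functional on $C^{2k}(\Theta\sqcup A)$ is a pair of generalised functions. If it annihilates the responses of all polynomials, it vanishes by (I). By the Hahn–Banach theorem, these responses are dense. For any $\epsilon>0$ there is thus a linear map $W$ from $\Pi$ into the polynomials with $\|RWq-q\|\le\epsilon\|q\|$.

Let $T_\xi$ map a function to its Taylor polynomials of degree $2k$ at $\theta$ and $\alpha$. This is a projection onto $\Pi$, bounded uniformly in $\xi$. For small $\epsilon$, the map $T_\xi RW$ is close to the identity on $\Pi$. Set $W_\xi=W(T_\xi RW)^{-1}$. With $q'=(T_\xi RW)^{-1}q$,

$$RW_\xi q-q=(1-T_\xi)(RWq'-q').$$

By Taylor's theorem, the absolute value of the right-hand side is at most $C\epsilon\|q\|\Delta_\xi$. Equation 4 follows for small $\epsilon$. ∎

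The weight $w_\xi$ subtracts the background. The mean of the second weight $v_\xi$ bounds the bias of this subtraction, however wrong $\xi$ may be, and it can be measured with precision $1/\sqrt N$.

### 3.2 Guaranteed coverage

Let $N\ge2$. Use the first half of the sample to produce a guess $\hat\xi(x)\in\Theta\times A$, by any measurable rule. Its error is measured by

$$D_k=z\int|\theta-\hat\theta|^{2k}f_\lambda\,dx+(1-z)\int|\alpha-\hat\alpha|^{2k}\,b\,dx.$$

With the weights of order $k$, let $T^\pm_{jk}$ be the mean over the second half of

$$u_j(x)\,w_{\hat\xi(x)}(y)\pm v_{\hat\xi(x)}(y).$$

Expectations of $T^\pm_{jk}$ are taken conditionally on the first half. Hoeffding's inequality gives known numbers $t_k\le C_k\sqrt{\ln(2/\gamma)/N}$ such that $|T^\pm_{jk}-ET^\pm_{jk}|>t_k$ has probability at most $2^{-k}\gamma/(2r+2)$. Define

$$\mathcal C=\{(z,\lambda):\ T^-_{jk}-t_k\le zF_j(\lambda)\le T^+_{jk}+t_k\ \text{ for all }j\le r,\ k\ge1\}.\tag{5}$$

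**Theorem 1.** *Assume (F), (S) and (I).*

*(a) For every rule $\hat\xi$ and every $N\ge2$, the region $\mathcal C$ is valid. For every $k$ and every $P\in\mathcal P$,*

$$E\operatorname{diam}\mathcal C\le C_k\Bigl(\sqrt{\ln(2/\gamma)/N}+ED_k\Bigr).\tag{6}$$

*(b) There is one sequence of valid regions whose expected diameter is $O(N^{-1/2})$ in both of the following cases:*

1. *The distribution factorises and $z<1$.*
2. *The set $X$ is bounded, $\xi(x)$ is Hölder continuous with some unknown exponent $\beta>0$, and the purity $zf_\lambda/(zf_\lambda+(1-z)b)$ is bounded away from zero and one.*

*Proof.* (a) Integrating Eq. 4 over $x$ gives

$$zF_j(\lambda)-4D_k\le ET^-_{jk}\le zF_j(\lambda)\le ET^+_{jk}\le zF_j(\lambda)+4D_k.$$

The inner inequalities and a union bound prove validity. The outer inequalities show that every $(z',\lambda')\in\mathcal C$ satisfies

$$|z'F_j(\lambda')-zF_j(\lambda)|\le t_k+4D_k+\max_\pm|T^\pm_{jk}-ET^\pm_{jk}|.$$

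Equation 2 then gives Eq. 6.

(b) Partition $X$ into $K$ cells. In each cell $Q$, let $\hat\xi$ minimise the mean of $v_\xi(y_i)$, taken with $k=1$, over the $n_Q$ events of the first half in $Q$. In empty cells $\hat\xi$ is arbitrary.

Suppose that $\xi(x)$ varies by at most $\rho$ within a cell. Fix $x\in Q$ and write $\xi_*=\xi(x)$. In case 2, and in case 1 with $K=1$, Eq. 4 gives

$$E(v_\xi\mid Q)\ge c|\xi-\xi_*|^2-C\rho^2,\qquad E(v_{\xi_*}\mid Q)\le3\rho^2.$$

Let $Z$ be the vector of deviations of the cell means of $y^l$ from their expectations, for $l$ up to the degree of the weights. The coefficients of $v_\xi$ are Lipschitz in $\xi$, so the minimising property implies

$$c|\hat\xi-\xi_*|^2\le C\rho^2+C|Z|\,|\hat\xi-\xi_*|.$$

Thus $|\hat\xi-\xi_*|\le C(\rho+|Z|)$. Now $E(|Z|^{2k}\mid n_Q)\le C_k/n_Q$ for $n_Q\ge1$, and the binomial count satisfies $P(Q)\,E(1+n_Q)^{-1}\le C/N$. Summing over cells gives

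$$ED_k\le C_k(\rho^{2k}+K/N).$$

In case 1, take $K=1$, so that $\rho=0$. For bounded $X$, take cubes of side $N^{-1/(2D)}$. In case 2 this gives $ED_k\le C_k(N^{-k\beta/D}+N^{-1/2})$, and Eq. 6 applies with $k\ge D/(2\beta)$. Intersect the regions from the two rules, each constructed with $\gamma/2$. ∎

The coverage does not depend on the smoothness of $\xi(x)$, which affects only the size of the region. No smoothness of $b$ is used.

### 3.3 Asymptotically optimal uncertainties

Call a factorising distribution $P_0$ *regular* if $z_0$, $\lambda_0$ and $\xi_0=(\theta_0,\alpha_0)$ are interior and $b>0$ almost everywhere. This is the situation of Ref. [2], except that the analyst may not rely on it.

A function $\psi(x,y)$ is *one-sided at $\xi$*, with signal response $u(x)$, if for almost every $x$

$$\int\psi(x,y)s_\theta(y)\,dy\ge u(x)\quad(\theta\in\Theta),\qquad\int\psi(x,y)g_\alpha(y)\,dy\ge0\quad(\alpha\in A),\tag{7}$$

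with equality in both at $\xi$. A bounded one-sided function satisfies

$$E_P\psi\ge z\int uf_\lambda\,dx\qquad\text{for every }P\in\mathcal P.\tag{8}$$

Fix a unit vector $\mathbf e$, and consider upper limits on $\mathbf e\cdot\lambda$. Lower limits follow by reversing $\mathbf e$. Impose the normalisation

$$\int uf_\lambda\,dx=0,\qquad z\int u\,\nabla_\lambda f_\lambda\,dx=\mathbf e,\tag{9}$$

and define

$$V=\inf\{E_0\psi^2:\ \psi\text{ is one-sided at }\xi_0\text{ and satisfies Eq. 9 at }(z_0,\lambda_0)\}.\tag{10}$$

By (F), $f_{\lambda_0}$ and its first derivatives are linearly independent, so Eq. 9 has a bounded solution $u$. The function $uw_{\xi_0}+|u|v_{\xi_0}$ is one-sided by Eq. 4. Hence $V<\infty$. The Cauchy–Schwarz inequality applied to Eq. 9 gives $V>0$.

**Theorem 2.** *Assume (F), (S) and (I). Let $\Phi$ be the standard normal distribution function and $q=\Phi^{-1}(1-\gamma)$. Every sequence of valid upper limits $U_N$ satisfies, at every regular factorising $P_0$ and for every $h>0$,*

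$$\limsup_{N\to\infty}P_0\bigl(\sqrt N(U_N-\mathbf e\cdot\lambda_0)<h\bigr)\le\Phi\bigl(h/\sqrt V-q\bigr).\tag{11}$$

*There is one sequence of upper limits, valid for every $N$, for which this probability converges to the right-hand side for all such $P_0$ and $h$.*

Thus $\sqrt{V/N}$ is the asymptotically correct uncertainty in the direction $\mathbf e$ when factorisation holds but is not assumed. The bound uses projection onto a tangent cone, as in Ref. [14]. The limits that attain it are constructed in App. B.

*Proof of Eq. 11.* Write $f=f_{\lambda_0}$. Let $\mathcal K$ be the convex set of functions $\delta$ of the form

$$p_0\delta=(\zeta f+z_0\,\mathbf d\cdot\nabla f)\,s_{\theta_0}+\sum_la_lf\,(s_{\theta_l}-s_{\theta_0})+a_0'b\,g_{\alpha_0}+\sum_la_l'b\,g_{\alpha_l}.$$

Here $\zeta\in\mathbb R$ and $\mathbf e\cdot\mathbf d=1$. The sums run over finitely many $l\ge1$, and $a_l\ge0$, $a'_l\ge0$ and $a'_0$ are bounded functions of $x$.

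Each $\delta$ is bounded and arises from a path in $\bar{\mathcal P}$. For small $t\ge0$, move $\lambda$ to $\lambda_0+t\mathbf d$, change the yields and the shape distributions by amounts proportional to $t$, and normalise. The resulting density is $p_0[1+t(\delta-E_0\delta)+O(t^2)]$, uniformly in $(x,y)$.

At $t=h/\sqrt N$, the event in Eq. 11 has probability at most $\gamma$, by validity and Lemma 1. The log-likelihood ratio against $P_0$ is asymptotically normal with variance at most $h^2\|\delta\|^2$, in the norm of $L^2(P_0)$. By the Neyman–Pearson lemma, the left-hand side of Eq. 11 is at most $\Phi(h\|\delta\|-q)$.

It remains to show that $\iota=\inf_{\mathcal K}\|\delta\|$ is at most $V^{-1/2}$. Suppose that $\iota>0$, and let $\delta_*$ be the element of least norm in the closure of $\mathcal K$. Then $\psi=\delta_*/\iota^2$ satisfies $E_0\psi\delta\ge1$ on $\mathcal K$. Put $u=\int\psi s_{\theta_0}dy$.

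The functions $a_l$, $a_l'$ and $a_0'$ can be multiplied by arbitrarily large positive numbers, and $f,b>0$. This forces Eq. 7, with equality at $\xi_0$, first on countable dense sets of parameters and then everywhere by continuity. Varying $\zeta$ and $\mathbf d$ gives $\int uf=0$ and $z_0\int u\nabla f=\kappa\mathbf e$ with $\kappa\ge1$. Hence $\psi/\kappa$ is admissible in Eq. 10, and $V\le\iota^{-2}$. ∎

## 4 Example: a Gaussian peak on an exponential background

The mass model of Ref. [2] is

$$s_\theta(y)\propto e^{-(y-m)^2/(2\sigma^2)},\qquad g_\alpha(y)\propto e^{\alpha y},$$

with both shapes normalised on $[-1,1]$. Each of the position $m\in(-1,1)$, the width $\sigma>0$ and the slope $\alpha$ is either *fixed* at a known value or *free*. A free parameter is an arbitrary function of $x$ with values in a known compact interval of positive length.

### 4.1 Worst-case precision

Write $L_N=\ln N/\ln\ln N$, so that $e^{O(L_N)}=N^{o(1)}$.

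**Theorem 3.** *Under (F), the minimax error has the following order as $N\to\infty$.*

| Width | Position and slope | $\varepsilon_N$ |
|---|---|---|
| fixed | both fixed | $N^{-1/2}$ |
| fixed | exactly one free | $N^{-1/4}e^{O(L_N)}$ |
| fixed | both free | $N^{-1/6}e^{O(L_N)}$ |
| free | both fixed, with $\alpha\ne0$ | $N^{-1/2}$ |
| free | all other cases | between $e^{-CL_N}$ and $e^{-cL_N}$ |

*Proof.* A point mass in Eq. 3 shows that $\omega(\eta)\ge c\eta$ for $\eta\le1$. In the first row, *sWeights* have the ideal response, so $\omega(\eta)\le C\eta$.

In the fourth row, let $o(y)=y-m$ for $|y-m|\le1-|m|$, and zero otherwise. This function integrates to zero against a peak of any width, but not against the background. Hence $1-o/\int og_\alpha\,dy$ has the ideal response.

For the second, third and fifth rows, App. A shows for large integers $n$ that, respectively,

$$\omega(n^{-2n})=n^{-n}e^{O(n)},\qquad\omega(n^{-3n})=n^{-n}e^{O(n)},\qquad e^{-Cn}\le\omega(n^{-n})\le e^{-cn}.\tag{12}$$

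The function $\omega$ is monotone. Choose consecutive values of $n$ for which its arguments bracket $N^{-1/2}$. Then $n$ is of order $L_N$, and Proposition 1 gives the result. ∎

The lower bounds apply to every estimator, including every truncation of the expansion in Ref. [3]. They do not depend on rough distributions. In $\bar{\mathcal P}$, the two densities used in Proposition 1 are as smooth in $x$ as the signal model.

### 4.2 When the $1/\sqrt N$ law can be retained

**Theorem 4.** *Assume (F).*

*(a) If the position or the width is fixed, condition (I) holds, so Theorems 1 and 2 apply.*

*(b) Suppose that both are free, with the slope fixed or free. Let $P_0$ be regular and factorising, with $b/f_{\lambda_0}$ bounded away from zero. Then every sequence of valid regions for $\lambda$ has diameter at least $e^{-CL_N}$ with $P_0$-probability at least $1-2\gamma-o(1)$.*

*Proof.* (a) The functions $S(y)=\langle T_s,s_\theta(y)\rangle$ and $G(y)=\langle T_b,g_\alpha(y)\rangle$ are entire. If $S+G$ vanishes on the window, it vanishes everywhere. Then $G$ is of exponential type and, like $S$, has Gaussian decay on the real axis. Its Fourier transform has compact support by the Paley–Wiener theorem, and is entire because of the decay. Hence $G=0$ and $S=0$.

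Up to smooth positive factors, $G$ is the Laplace transform of $T_b$. For fixed width, $S$ is likewise a Laplace transform of $T_s$ in the variable $y$. For fixed position, it is one in the variable $(y-m)^2$. Thus $T_s$ and $T_b$ vanish.

(b) The argument uses the non-identifiability of normal location–scale mixtures [15], in a form that respects the parameter ranges. Let $\phi(y;m,\sigma^2)$ be the Gaussian density on the real line, and let $B_t$ be a Brownian motion started at $m_0$. By the heat equation, $\phi(y;B_t,\sigma_0^2-t)$ is a bounded martingale for $t\le\sigma_0^2-\sigma_{\min}^2$.

Stop it when $B_t$ reaches an end of the range of $m$, or at an independent time uniform on $[0,\sigma_0^2-\sigma_{\min}^2]$, whichever comes first. Optional stopping and normalisation on the window give $s_{\theta_0}=s_{\pi_s}$ for a probability measure $\pi_s$ on $\Theta$. The transition density of killed Brownian motion is positive and continuous. Therefore $\pi_s$ dominates a positive multiple of Lebesgue measure on some open set $O\subset\Theta$.

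Appendix A.3 provides a measure $\mu$ with density bounded by one on $O$, and a point mass $\nu$ at $\alpha_0$ with $\|\nu\|\le1$, such that

$$\mu(\Theta)\ge e^{-Cn},\qquad\|s_\mu+g_\nu\|_2\le n^{-n}.$$

Choose the least $n$ with $n^n\ge N$. Lemma 2 gives a $P_1$ with $|\lambda_1-\lambda_0|\ge e^{-CL_N}$ for which the total variation distance between $P_0^N$ and $P_1^N$ tends to zero. By Lemma 1, a valid region contains both $\lambda_0$ and $\lambda_1$ with $P_0$-probability at least $1-2\gamma-o(1)$. ∎

## 5 Conclusions

For smooth and linearly independent shape families with known parameter ranges, factorisation is not needed for the coverage of a background-subtracted fit. One-sided weights give valid confidence regions for any dependence of the shape parameters on the control variable. If the data factorise, the $1/\sqrt N$ law is retained, and at regular distributions Eq. 10 gives the optimal constant.

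The precision cannot be promised in advance. For a Gaussian peak on an exponential background, the worst-case exponent falls from $1/2$ to $1/4$, $1/6$ or zero, as listed in Theorem 3. If both position and width may vary arbitrarily, further information about the peak is needed to reach any power law, even on factorising data.

The exponents are specific to the Gaussian shape. The constants depend on the parameter ranges and the mass window, so the worst-case rates may set in only at large $N$. The sizes of the regions at realistic yields have not been studied numerically.

## Appendix A: Calculation of the modulus

This appendix proves Eq. 12. The notation $A_n\lesssim B_n$ means $A_n\le C^nB_n$ for large $n$. In this sense $n!$ and $n^n$ are interchangeable.

Put $\tau=1/(2\sigma^2)$ and $a=m/\sigma^2$. Replacing the shapes by the unnormalised functions $e^{ay-\tau y^2}$ and $e^{\alpha y}$ changes the norms of $\mu$ and $\nu$ only by bounded factors. Write $h=s_\mu+g_\nu$, so that

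$$\mu(\Theta)=\int_{-1}^1s_\mu\,dy=\int_{-1}^1(h-g_\nu)\,dy.$$

A subscript $j$ on a function denotes its $j$th Taylor coefficient at zero. The Laplace transform $G$ of a measure of bounded norm on a fixed interval has $|G_j|\le C^{j+1}/j!$.

Two estimates are used repeatedly. The first is the moment matching device of Ref. [16].

**Lemma 4.** *(a) Let $I$ be a compact interval of positive length. Let $H$ be a polynomial of degree less than $\ell$, and put $M=\max_j|H^{(j)}(0)|$. There is a function $\rho$ on $I$ with $\|\rho\|_\infty\le C^\ell M$ and*

$$\Bigl|\int_Ie^{ay}\rho(a)\,da-H(y)\Bigr|\le C^\ell M/\ell!\qquad(|y|\le4).$$

*(b) Fix a positive integer $K$. If $h$ is entire, $|h(y)|\le Ce^{C|y|^2}$ on $\mathbb C$, and $\|h\|_2\le Cn^{-Kn}$ on the window, then $|h_j|\lesssim n^{-Kn}$ for $j<2Kn$.*

*Proof.* The orthonormal Legendre polynomial $p_i$ on a fixed interval has supremum and sum of absolute coefficients at most $C^{i+1}$.

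For (a), define a linear functional by $\mathcal L(a^j)=H^{(j)}(0)$, and set $\rho=\sum_{i<\ell}\mathcal L(p_i)p_i$. The Laplace transform of $\rho$ agrees with $H$ through order $\ell-1$. The Taylor remainder of the exponential gives the bound.

For (b), Cauchy's inequality at radius $\sqrt j$ gives

$$|h_j|\le C^{j+1}j^{-j/2}.\tag{13}$$

The terms with $j\ge2Kn$ therefore contribute $\lesssim n^{-Kn}$ on the window. The remaining polynomial has norm $\lesssim n^{-Kn}$, and its Legendre expansion bounds its coefficients. ∎

### A.1 Fixed width, with one of position and slope free

If the slope is free, multiply $h$ by $e^{-ay}$. If the position is free, multiply it by $e^{\tau y^2-\alpha y}$. In either case the result is

$$\kappa e^{\mp\tau y^2}+G(y),$$

where $G$ is a Laplace transform over an interval of positive length.

Suppose that $\|h\|_2\le n^{-2n}$. Lemma 4(b), applied to the coefficient of $y^{2n}$, gives $|\kappa|\tau^n/n!\lesssim n^{-2n}$. Hence $\mu(\Theta)\lesssim n^{-n}$.

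Conversely, apply Lemma 4(a) with $\ell=2n$ to the Taylor polynomial of $e^{\mp\tau y^2}$. Here $M\lesssim n^n$. This gives measures of norm $\lesssim n^n$ with $\mu(\Theta)\ge c$ and $\|h\|_2\lesssim n^{-n}$. Dividing by $C^nn^n$ shows that $\omega(n^{-2n})\gtrsim n^{-n}$.

### A.2 Fixed width, with position and slope free

Now $h=e^{-\tau y^2}S+G$, where both $S$ and $G$ are Laplace transforms.

**Upper bound.** Let $\|h\|_2\le n^{-3n}$. Let $\tilde h$ be obtained by truncating $S$ and $G$ to degree less than $2n$. Three estimates hold:

- By Lemma 4(b), $n^{j/2}|h_j|\lesssim n^{-n}$ for $j<4n$.
- For $2n\le j<4n$, $n^{j/2}(|S_j|+|G_j|)\lesssim n^{-n}$.
- The coefficients of $e^{-\tau y^2}$, multiplied by $n^{j/2}$, have absolute sum $e^{\tau n}$.

Together they give $n^{j/2}|\tilde h_j|\lesssim n^{-n}$ for $j<4n$.

In the variable $t=\tau y^2$, the even part of $\tilde h$ is $Y(t)=P(t)e^{-t}+Q(t)$, with polynomials $P,Q$ of degree less than $n$. The last bound implies $|Y^{(l)}(0)|\lesssim n^{-n}$ for $l<2n$.

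Differentiating $n$ times removes $Q$ and gives

$$\tilde P:=(\partial_t-1)^nP=e^tY^{(n)}.$$

This is a polynomial of degree less than $n$. By the Leibniz rule, its derivatives at zero are $\lesssim n^{-n}$. Inverting the operator on such polynomials gives

$$P=(-1)^n\sum_{i<n}\binom{n+i-1}{i}\partial_t^i\tilde P.$$

The binomial coefficients sum to at most $4^n$, so $|P|\lesssim n^{-n}$ on $[0,\tau]$.

Only the even part of $S$ contributes to $\mu(\Theta)=\int e^{-\tau y^2}S\,dy$. It differs from $P(\tau y^2)$ by $\lesssim n^{-2n}$. Hence $\mu(\Theta)\lesssim n^{-n}$.

**Lower bound.** The diagonal Padé polynomial of the exponential [17],

$$P(t)=\sum_{j=0}^n\frac{n!\,(2n-j)!}{(n-j)!\,(2n)!}\,\frac{t^j}{j!},$$

satisfies, for $t\ge0$,

$$|P(t)e^{-t}-P(-t)|=\frac{t^{2n+1}}{(2n)!}\int_0^1e^{-tv}v^n(1-v)^n\,dv.$$

Also $P(t)\ge1$ for $t\ge0$, and $0\le P^{(j)}(0)\le1$.

Apply Lemma 4(a) with $\ell=4n$ to $P(\tau y^2)$ for the signal and to $-P(-\tau y^2)$ for the background. In both cases $M\lesssim n^n$, so the approximation errors are $\lesssim n^{-3n}$. The resulting measures have norm $\lesssim n^n$, with $\mu(\Theta)\ge c$ and $\|h\|_2\lesssim n^{-2n}$. Dividing by $C^nn^n$ shows that $\omega(n^{-3n})\gtrsim n^{-n}$.

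### A.3 Free width

**Lower bound.** Suppose first that the position is free. Fix $\alpha_0\in A$ and an open set $O\subset\Theta$, and choose a rectangle in the coordinates $(a,\tau)$ inside $O$. Lemma 4(a), with $\ell=n$, gives functions $\rho_1,\rho_2$ on its sides, with suprema $\lesssim1$, such that on the window

$$\Bigl|\int e^{ay}\rho_1(a)\,da-e^{\alpha_0y}\Bigr|\lesssim n^{-n},\qquad\Bigl|\int e^{-\tau y^2}\rho_2(\tau)\,d\tau-1\Bigr|\lesssim n^{-n}.$$

The product $\rho_1\rho_2$ thus defines a signed mixture of peaks that matches $e^{\alpha_0y}$ up to $\lesssim n^{-n}$. Cancel it with a point mass $\nu$ at $\alpha_0$, and divide both measures by $C^n$. This proves the lower bound in Eq. 12 and provides the measures used in Theorem 4.

If the position is fixed, approximate the constant function by peaks in the same way, using the variable $(y-m)^2$. The constant is itself a background shape if the slope is fixed at zero. If the slope is free, Lemma 4(a) approximates it by backgrounds with the same bounds. The conclusion is unchanged.

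**Upper bound.** Let $\|h\|_2\le n^{-n}$ and put $y_*=\delta\sqrt n$. Use Lemma 4(b) for $j<n$ and Eq. 13 for $j\ge n$. For a small fixed $\delta$, this gives $|h(y)|\le C2^{-n}$ for $|y|\le2y_*$.

On $[y_*,2y_*]$ the Gaussian tails give $|s_\mu|\le Ce^{-cn}$. Hence $|g_\nu|\le Ce^{-c_1n}$ there, for some $0<c_1<1$.

Let $\ell=\lfloor\delta'n\rfloor$, where $10^{\delta'}=e^{c_1/2}$. Since $y_*/\ell\to0$, the Taylor polynomial of $g_\nu$ of degree $\ell$ has error at most $e^{-n}$ on $[-2y_*,2y_*]$ for large $n$. By the extremal property of Chebyshev polynomials, its supremum on $[-1,1]$ is at most $10^\ell$ times its supremum on $[y_*,2y_*]$. Thus $|g_\nu|\le Ce^{-c_1n/2}$ on the window, and $\mu(\Theta)\le e^{-cn}$. ∎

## Appendix B: Upper limits that attain Eq. 11

The weights of Lemma 3 are used with $k=1$. The finite-sample calibration follows the idea of Romano and Wolf [18].

### B.1 Construction and validity

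Choose nested partitions of $X$ that generate its Borel sets, the $J$th having at most $J$ cells. Let $\mathcal S_J$ consist of the functions $\sum_{l\le J}c_l(x)y^l$ whose coefficients are constant on these cells and bounded by $J$. Put $J=\lceil\ln N\rceil$, so that these functions are bounded by $2J^2$.

Use the first $n_0=\lceil N^{3/4}\rceil$ events as a pilot sample. Obtain a constant $\hat\xi$ by the one-cell rule of Theorem 1. Obtain $(\hat z,\hat\lambda)$ by a minimum distance fit to the pilot means of $u_jw_{\hat\xi}$. At a regular factorising $P_0$, all three estimates have error $O_P(n_0^{-1/2})$, by the proof of Theorem 1 and Eq. 2.

Let $\hat\psi$ minimise the pilot mean of $\psi^2$ among the functions in $\mathcal S_J$ that are one-sided at $\hat\xi$ and satisfy Eq. 9 at $(\hat z,\hat\lambda)$. Ties are broken by the smallest coefficient norm. If there is no such function, set $\hat\psi=0$. Let $\hat u$ be the signal response of $\hat\psi$, and put $H(z,\lambda)=z\int\hat uf_\lambda\,dx$.

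Let $\bar\psi$ and $\hat V$ be the means of $\hat\psi$ and $\hat\psi^2$ over the other $n=N-n_0$ events. Let $\mathcal C$ be the region of Eq. 5, with the one-cell rule and error probability $\gamma/N$. Define

$$U_N=\sup\Bigl\{\mathbf e\cdot\lambda:\ (z,\lambda)\in\mathcal C,\ \ H(z,\lambda)\le\bar\psi+q_N\sqrt{(\hat V+2N^{-1/4})/n}\Bigr\},$$

with numbers $q_N\ge q$ chosen below.

Condition on the pilot sample, under any $P\in\mathcal P$. By Eq. 8, the true parameters satisfy $H(z,\lambda)\le E\hat\psi$. By Hoeffding's inequality, $E\hat\psi^2\le\hat V+N^{-1/4}$ except with a uniformly vanishing probability. Moreover,

$$P\Bigl(\sqrt n\,(E\hat\psi-\bar\psi)>q_N\sqrt{\operatorname{var}\hat\psi+N^{-1/4}}\Bigr)\le1-\Phi(q_N)+CJ^2N^{-1/4}.$$

This follows from the Berry–Esseen inequality if $\operatorname{var}\hat\psi\ge N^{-1/2}$, and from Chebyshev's inequality otherwise.

A deterministic sequence $q_N\to q$ therefore makes the total error probability at most $\gamma$ for all large $N$. For the finitely many remaining $N$, set $U_N=\infty$.

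### B.2 The variance approaches $V$

Fix a regular factorising $P_0$ and $\epsilon>0$. Choose an admissible $\psi_*$ in Eq. 10 with $E_0\psi_*^2\le V+\epsilon$. The following three steps turn it into a function that is feasible at every $(\xi,z,\lambda)$ close enough to the true values.

**Averaging in $x$.** By (S), the density of $P_0$ is comparable to that of the product of its $x$ marginal with $dy$. Average $\psi_*$ over the cells of a sufficiently fine partition, using this marginal. This changes it by at most $\epsilon$ in $L^2(P_0)$ and preserves Eq. 7.

**Moving the point of equality.** In one cell, denote the averaged function by $\psi_Q$ and its signal response by $u_Q$. The function $d=R\psi_Q-u_Q\chi$ is non-negative and vanishes at the interior points $\theta_0$ and $\alpha_0$.

For $\xi$ close to $\xi_0$, the difference between $d$ and its first-order Taylor polynomial at $\xi$ is at least $-\epsilon\Delta_\xi$. In small balls around $\theta_0$ and $\alpha_0$, this holds because the Hessian is at least $-\epsilon$. Outside them, it holds because $d\ge0$ and the Taylor polynomial tends to zero as $\xi\to\xi_0$.

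Choose a polynomial $\varphi$ with $\|\varphi-\psi_Q\|_2\le\epsilon$. The responses of the two functions differ by $O(\epsilon)$ in $C^2$. The first-order Taylor polynomial $\ell_\xi$ of $R\varphi-u_Q\chi$ at $\xi$ is therefore $O(\epsilon)$, and

$$R\varphi-u_Q\chi-\ell_\xi\ge-C\epsilon\Delta_\xi.$$

By Lemma 3, the polynomial $\varphi-W_\xi\ell_\xi+C'\epsilon v_\xi$ is one-sided at $\xi$ for a large enough constant $C'$. It has signal response $u_Q$ and lies within $O(\epsilon)$ of $\psi_Q$.

**Restoring Eq. 9.** For $(z,\lambda)$ close to $(z_0,\lambda_0)$, Eq. 9 now holds up to $O(\epsilon)$. Since $f_{\lambda_0}$ and its first derivatives are linearly independent, the discrepancy is removed by a function $u'=O(\epsilon)$ from a fixed finite-dimensional space of step functions on the partitions. Add the one-sided function $u'w_\xi+|u'|v_\xi$.

The result lies in $\mathcal S_J$ for all large $J$, and its second moment is at most $V+O(\epsilon)$. The pilot means of $\psi^2$ converge uniformly over $\mathcal S_J$, with error $O_P(J^5n_0^{-1/2})$. Hence the programme is feasible with probability tending to one, and

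$$V_N:=E_0\hat\psi^2\le V+o_P(1).\tag{14}$$

### B.3 The limiting distribution

With probability tending to one, $\hat\xi$ is interior. The responses of $\hat\psi$ have their minima there, and their second derivatives are $O(J^2)$. Therefore

$$E_0\hat\psi-H(z_0,\lambda_0)=O_P(J^2/n_0)=o_P(N^{-1/2}).$$

By Eq. 9, $H$ vanishes at $(\hat z,\hat\lambda)$ and has gradient $(0,\mathbf e)$ there. Its second derivatives are $O(J^2)$. By Theorem 1, all points of $\mathcal C$ lie within $O_P(\sqrt{\ln N/N})$ of the true values. Uniformly on $\mathcal C$, it follows that

$$H(z,\lambda)-H(z_0,\lambda_0)=\mathbf e\cdot(\lambda-\lambda_0)+o_P(N^{-1/2}).$$

Consequently,

$$\sqrt N(U_N-\mathbf e\cdot\lambda_0)\le\sqrt n\,(\bar\psi-E_0\hat\psi)+q\sqrt{V_N}+o_P(1).$$

Here $E_0\hat\psi=o_P(1)$, and Eq. 9 keeps $V_N$ bounded away from zero. The conditional Berry–Esseen inequality and Eq. 14 give, for $h>0$,

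$$\liminf_{N\to\infty}P_0\bigl(\sqrt N(U_N-\mathbf e\cdot\lambda_0)<h\bigr)\ge\Phi\bigl(h/\sqrt V-q\bigr).$$

Together with Eq. 11, this completes the proof of Theorem 2. ∎
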